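\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\PT}{P_{T}}
\newcommand{\PP}{P_{T^{\perp}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nL}[1]{\|#1\|_{L^2}}
\newcommand{\nm}[1]{\|#1\|_{(m)}}
\newcommand{\nw}[1]{\|#1\|_{\mu}}

\title{Completing Any Low-rank Matrix, Simply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Bhojanapalli, Sanghavi and Ward proved that nuclear norm minimization recovers an arbitrary $n\times n$ matrix of rank $r$ from $O(nr\log^2 n)$ random entries, when each entry is sampled at a rate proportional to its row leverage score plus its column leverage score. Their argument splits the sample into independent batches and rests on four concentration lemmas, each derived from the matrix Bernstein inequality.

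We give a short, self-contained proof with no sample splitting, no matrix concentration inequality and no isometry estimate on the tangent space. We measure a random matrix by testing it against vectors that are low-degree polynomials in the sampling indicators. Measured in this way, the sampling error contracts by the Cauchy--Schwarz inequality, however the matrix depends on the sample.

The proof also saves a logarithm: under the same sampling rule, $O(nr\log n)$ entries suffice.
\end{abstract}

\section{Introduction}

In matrix completion one sees a random subset of the entries of a low-rank matrix and must determine the others. Uniform sampling is adequate when the singular vectors are spread evenly over the coordinates. For a general matrix, the sampling has to favor the rows and columns that carry most of the singular vectors. The main theorem of \citet{chen2015completing} makes this precise: it is enough to observe each entry with probability of order $\log^2 n$ times the sum of its two unnormalized leverage scores.

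The usual way to prove such a theorem is to build a dual certificate by successive corrections. One samples a target matrix, computes the error, samples the error, and so on. From the second step on, the matrix being sampled depends on the sample, and concentration inequalities for a fixed matrix no longer apply. The original proof therefore spends a fresh batch of observations on each step, and follows the error in several norms with a separate concentration lemma for each.

\textbf{This paper} uses one estimate that holds for every random matrix, so that independence between the steps is not needed. This has three consequences.

\begin{enumerate}
\item The theorem of \citet{chen2015completing} follows at full strength, for rectangular matrices and with the stated failure probability (Corollary~\ref{cor:original}). The probabilistic tools are Parseval's identity and the inequalities of Cauchy--Schwarz and Markov.

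\item Uniqueness of the minimizer needs no probabilistic estimate of its own. Running the certificate construction from the matrix units replaces the usual isometry lemma on the tangent space (Proposition~\ref{prop:opt}).

\item Every step uses the whole sample, so $\log^2 n$ improves to $\log n$ (Theorem~\ref{thm:main}). For this sampling rule, the improvement was left open by \citet{hariri2026b}.
\end{enumerate}

The idea is as follows. To bound the spectral norm of a random matrix $X$ by moments, one multiplies a fixed vector repeatedly by $X$ and $X^\top$. In our setting, all the vectors that arise are polynomials of degree $O(\log n)$ in the sampling indicators. It is therefore enough to bound $\E[f^\top Xg]$ for such polynomial vectors $f$ and $g$. In this expectation the sampling operator can be moved off $X$ and onto $f$ and $g$, where it amounts to adding one entry to the sample. A low-degree polynomial changes little, on average, when one entry is added, and this gives the contraction.

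\section{Related Work}\label{sec:related}

We discuss only exact recovery by nuclear norm minimization, with attention to the proofs and to what we borrow from them.

\textit{Certificates and golfing:} The dual certificate approach is due to \citet{candes2009exact}. \citet{candes2010power} bounded the terms of a Neumann series by trace moments, with a moment order inversely proportional to the degree of the term; we use the same choice of order. \citet{gross2011recovering} introduced approximate certificates and the golfing scheme, which \citet{recht2011simpler} streamlined for entry sampling. Our recursion has the algebraic form of golfing, without its batches.

\textit{Row norms and leverage scores:} Control of row and column norms comes from \citet{chen2015incoherence} and, with leverage weights, from \citet{chen2015completing}. Our weighted seminorm is modeled on their norms. \citet{kundu2015relaxed} treats a slightly smaller sampling rate with the same outline and four analogous lemmas. We know of no earlier proof for the additive sampling rule that is simpler than the original one.

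\textit{Reusing the sample:} For incoherent matrices under uniform sampling, \citet{ding2020leave} reduced the second logarithm by a leave-one-out analysis, and two recent papers removed it. \citet{hariri2026a} expands trace moments in cumulants and bounds the coefficient of each partition using operators on an auxiliary Hilbert space. \citet{yan2026achieving} build the certificate from U-statistics with distinct sample labels. They decouple each degree into batches, iterate a noncommutative Rosenthal inequality, and use a matrix Chernoff bound on the tangent space. Their work is the closest to ours: our certificate is a Bernoulli analogue of theirs and was suggested by it. By splitting coordinates, \citet{hariri2026b} transfers the uniform result to a sampling law that is a \emph{product} of row and column weights. Section~1.4 of that paper leaves the single-logarithm bound for the additive rule open.

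\textit{Analysis on product spaces:} Both parts of Lemma~\ref{lem:add} are standard in other language. The first is a Bernoulli version of the Mecke equation \citep[Chapter~4]{last2017lectures}. The second is the bound on total influence by degree \citep[Chapter~8]{odonnell2014analysis}. Restricting a multiplication operator to polynomials of bounded degree is a familiar device on Fock space, and the three terms in~\eqref{eq:three} correspond to the creation, annihilation and conservation terms of \citet{hudson1984quantum}. Our contribution is to show that these facts make the certificate recursion a contraction (Lemma~\ref{lem:contract}).

\subsection{Organization}
Section~\ref{sec:main} states the recovery guarantee and derives the original theorem from it. The whole proof is in Appendix~\ref{sec:proof}.

\section{Main Results}\label{sec:main}

Let $M\in\R^{n_1\times n_2}$ have rank $r\ge1$, and write $N=n_1+n_2$. Given the entries of $M$ on a set $\Omega\subseteq[n_1]\times[n_2]$, we solve
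\begin{equation}\label{eq:program}
\min_X\ \|X\|_*\qquad\text{subject to}\qquad X_{ij}=M_{ij}\ \text{ for }(i,j)\in\Omega,
\end{equation}
where $\|X\|_*$ is the sum of the singular values of $X$. The sampling rates are expressed through the following quantities.

\begin{definition}[Leverage Scores]
Let $M=U\Sigma V^\top$ be a compact singular value decomposition, so that $U$ and $V$ each have $r$ orthonormal columns. The normalized leverage scores of row $i$ and column $j$ are
\[
\mu_i=\frac{n_1}{r}\|U^\top e_i\|_2^2,\qquad \nu_j=\frac{n_2}{r}\|V^\top e_j\|_2^2 .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that the entries $(i,j)$ are included in $\Omega$ independently, with probabilities
\begin{equation}\label{eq:hyp}
p_{ij}\ \ge\ \min\Bigl\{2^{15}\Bigl(\frac{\mu_i r}{n_1}+\frac{\nu_j r}{n_2}\Bigr)\log N,\ 1\Bigr\}.
\end{equation}
Then, with probability at least $1-N^{-10}$, the only minimizer of~\eqref{eq:program} is $M$.
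\end{theorem}

Since $n_1,n_2\ge\min\{n_1,n_2\}$ and $\log N\ge\log 2>\frac12$, Theorem~\ref{thm:main} contains the original theorem, with $c_0=2^{16}$.

\begin{corollary}[{\citealp[Theorem~2]{chen2015completing}}]\label{cor:original}
There is a universal constant $c_0$ with the following property. If the entries are observed independently with probabilities
\[
p_{ij}\ge\min\Bigl\{c_0\frac{(\mu_i+\nu_j)\,r\log^2(n_1+n_2)}{\min\{n_1,n_2\}},\ 1\Bigr\}
\qquad\text{and}\qquad
p_{ij}\ge\frac{1}{\min\{n_1,n_2\}^{10}},
\]
then, with probability at least $1-5(n_1+n_2)^{-10}$, the only minimizer of~\eqref{eq:program} is $M$.
\end{corollary}

We add three comments.

\textbf{(A)} The original proof has four concentration lemmas, for the sampling operator on the tangent space, the spectral norm, the weighted row and column norms, and the weighted entrywise norm. Here the first is not needed, and the entrywise bound follows from an algebraic identity. The other two give way to Lemma~\ref{lem:contract}. The matrix Bernstein inequality gives way to Lemma~\ref{lem:tail}, whose proof is one paragraph.

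\textbf{(B)} With equality in~\eqref{eq:hyp}, the expected number of observations is at most $2^{15}Nr\log N$, because $\sum_i\mu_i=n_1$ and $\sum_j\nu_j=n_2$. For $r\ge2$, any rule that includes entries independently needs order $\min\{n_1n_2,Nr\log N\}$ observations in the worst case, even when the leverage scores are known \citep[Theorem~1]{hariri2026b}.

\textbf{(C)} If all leverage scores are at most $\mu_0$, then~\eqref{eq:hyp} holds for uniform sampling at any rate $p\ge2^{16}\mu_0r\log N/\min\{n_1,n_2\}$. So the argument also reproves the upper bounds of \citet{hariri2026a} and \citet{yan2026achieving} for Bernoulli sampling.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We state a deterministic condition for recovery, construct the certificates it asks for, and check them using two lemmas. The condition is proved in Section~\ref{sec:proof_opt} and the lemmas in Section~\ref{sec:proof_lemmas}.

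Write $\|X\|$ for the spectral norm and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The maps
\[
\PT X=XVV^\top+UU^\top X-UU^\top XVV^\top,\qquad \PP X=(I-UU^\top)X(I-VV^\top)
\]
are complementary orthogonal projections, with $\|\PP X\|\le\|X\|$ and $\|\PT X\|\le2\|X\|$. Set
\[
m=\lceil20\log_2N\rceil,\qquad \eps=\tfrac1{32},\qquad \eta=N^{-14},
\]
\[
\alpha_i=\max\{\|U^\top e_i\|_2,\eta\},\qquad \beta_j=\max\{\|V^\top e_j\|_2,\eta\}.
\]

Replacing each $p_{ij}$ by $\max\{p_{ij},N^{-12}\}$ changes the probability of any event by at most $n_1n_2N^{-12}\le\frac14N^{-10}$. It therefore suffices to assume $p_{ij}\ge N^{-12}$ and to bound the failure probability by $N^{-11}$. Since $m\le21\log_2N\le N^6$, we have $m/\eps^2\le2^{15}\log N$ and $m\eta^2/\eps^2\le N^{-12}$. Hence
\begin{equation}\label{eq:rate}
\max\{\alpha_i^2,\beta_j^2\}\le\frac{\eps^2p_{ij}}{m}\qquad\text{whenever }p_{ij}<1 .
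\end{equation}

\paragraph*{Optimality Condition.}
We ask for an approximate certificate for each member of the family
\[
\cB=\{UV^\top\}\cup\{\eta\,e_ie_j^\top:\ i\in[n_1],\ j\in[n_2]\}.
\]

\begin{proposition}\label{prop:opt}
Suppose that for every $B\in\cB$ there is a matrix $Y$, supported on $\Omega$, such that
\[
\text{\rm(a)}\quad\|\PT(B-Y)\|\le\eta N^{-2},\qquad\qquad\text{\rm(b)}\quad\|\PP Y\|\le\tfrac12 .
\]
Then the only minimizer of~\eqref{eq:program} is $M$.
\end{proposition}

\paragraph*{Constructing the Dual Certificates.}
Let $\delta_{ij}$ be the indicator of $(i,j)\in\Omega$; if $p_{ij}=1$, it is the constant $1$. A \emph{random} scalar, vector or matrix means a function of $\Omega$. It has \emph{degree at most $k$} if its entries are multilinear polynomials of degree at most $k$ in the indicators. Since $\delta_{ij}^2=\delta_{ij}$, the degree of a product is at most the sum of the degrees.

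Let $\E_{ij}$ denote the average over $\delta_{ij}$ alone, which substitutes $p_{ij}$ for $\delta_{ij}$ in a multilinear polynomial. For a random matrix $Z$, define
\[
(\cR Z)_{ij}=\frac{\delta_{ij}}{p_{ij}}\,\E_{ij}Z_{ij}.
\]
For deterministic $Z$ this is the usual rescaled sample. In general $\cR Z$ is supported on $\Omega$, and $\cR$ raises the degree by at most one. Given $B\in\cB$, put
\[
X_0=B,\qquad X_k=(I-\cR)\PT X_{k-1},\qquad Y=\sum_{k=1}^{m}\cR\PT X_{k-1}.
\]
Then $X_k$ has degree at most $k$, and $Y$ is supported on $\Omega$. Since $Y=\sum_{k=1}^m(\PT X_{k-1}-X_k)$,
\begin{equation}\label{eq:telescope}
\PT(B-Y)=\PT X_m,\qquad \PP Y=-\sum_{k=1}^m\PP X_k .
\end{equation}

\paragraph*{Contraction and Tail Properties.}
For a random scalar or vector $f$, write $\nL f=(\E\|f\|_2^2)^{1/2}$. For a random matrix $X$ of any shape, including a row, a column or a scalar, define the seminorm
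\[
\nm X=\sup\bigl\{\E[f^\top Xg]:\ f,g\text{ of degree at most }m,\ \ \nL f\le1,\ \nL g\le1\bigr\}.
\]
It is invariant under transposition, and it is at most $\|X\|$ when $X$ is deterministic. Multiplication by a deterministic matrix does not raise the degree of a test vector, so
\begin{equation}\label{eq:ideal}
\nm{AXC}\le\|A\|\,\nm X\,\|C\|\qquad\text{for deterministic }A,C .
\end{equation}
For a random $n_1\times n_2$ matrix, we add the leverage weights:
\[
\nw X=\max\Bigl\{\nm X,\ \ \max_i\frac{\nm{e_i^\top XV}}{\alpha_i},\ \ \max_j\frac{\nm{U^\top Xe_j}}{\beta_j}\Bigr\}.
\]
The first lemma is the main estimate. It allows $X$ to depend on $\Omega$ in any way.

\begin{lemma}\label{lem:contract}
Every random $n_1\times n_2$ matrix $X$ satisfies $\nw{(I-\cR)\PT X}\le\frac16\nw X$.
\end{lemma}

The second lemma returns to the ordinary spectral norm.

\begin{lemma}\label{lem:tail}
If a random $n_1\times n_2$ matrix $X$ has degree at most $k$, where $1\le k\le m$, then $\|X\|\le2^k\nm X$ with probability at least $1-n_22^{-m}$.
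\end{lemma}

\paragraph*{Validating the Optimality Condition.}
By the choice of $\alpha_i$ and $\beta_j$, every $B\in\cB$ has $\nw B\le1$. Lemma~\ref{lem:contract} gives $\nm{X_k}\le6^{-k}$. By Lemma~\ref{lem:tail} and a union bound,
\[
\|X_k\|\le3^{-k}\qquad\text{for all }B\in\cB\text{ and }1\le k\le m,
\]
except with probability at most $|\cB|\cdot m\cdot n_2\cdot2^{-m}\le N^2\cdot N^6\cdot N\cdot N^{-20}=N^{-11}$. When these bounds hold, \eqref{eq:telescope} gives
\[
\|\PT(B-Y)\|\le2\cdot3^{-m}\le2N^{-20}\le\eta N^{-2},\qquad \|\PP Y\|\le\sum_{k\ge1}3^{-k}=\tfrac12 .
\]
Proposition~\ref{prop:opt} now yields Theorem~\ref{thm:main}.

\subsection{Proof of the Optimality Condition (Proposition~\ref{prop:opt})}\label{sec:proof_opt}

Let $H\ne0$ vanish on $\Omega$, and put $\Gamma=\eta N^{-2}\|\PT H\|_*+\frac12\|\PP H\|_*>0$. For each $B\in\cB$, its certificate satisfies $\langle Y,H\rangle=0$. By (a) and (b),
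\begin{equation}\label{eq:Gamma}
|\langle B,\PT H\rangle|=\bigl|\langle\PT(B-Y),\PT H\rangle-\langle\PP Y,\PP H\rangle\bigr|\le\Gamma .
\end{equation}
The nuclear norm is at most the sum of the absolute values of the entries. Summing~\eqref{eq:Gamma} over the matrices $B=\eta e_ie_j^\top$ therefore gives $\eta\|\PT H\|_*\le n_1n_2\Gamma\le N^2\Gamma/4$. By the definition of $\Gamma$, this forces $\|\PP H\|_*\ge\frac32\Gamma$.

Let $U'\Sigma'V'^\top$ be a compact singular value decomposition of $\PP H$. Since $U^\top U'=0$ and $V^\top V'=0$, the matrix $UV^\top+U'V'^\top$ has spectral norm one. Pair it with $M+H$ and use~\eqref{eq:Gamma} for $B=UV^\top$:
\[
\|M+H\|_*\ge\|M\|_*+\langle UV^\top,\PT H\rangle+\|\PP H\|_*\ge\|M\|_*+\tfrac12\Gamma>\|M\|_* .
\]
Thus every other feasible matrix has larger nuclear norm than $M$. \qed

\subsection{Proofs of the Lemmas}\label{sec:proof_lemmas}

For a random scalar or vector $f$, let
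\[
(D_{ij}f)(\Omega)=f(\Omega\cup\{(i,j)\})-f(\Omega)
\]
be the effect of adding one entry. The first term substitutes $1$ for $\delta_{ij}$, so $D_{ij}$ does not raise the degree. If $p_{ij}=1$, then $D_{ij}=0$. We use two facts about this operation.

\begin{lemma}\label{lem:add}
{\rm(i)} For every random matrix $Z$ and random scalar $\varphi$,
\[
\E[(\cR Z-Z)_{ij}\,\varphi]=\E[Z_{ij}\,D_{ij}\varphi].
\]
{\rm(ii)} For every random scalar or vector $f$ of degree at most $m$,
\[
\sum_{i,j}\max\{\alpha_i^2,\beta_j^2\}\,\nL{D_{ij}f}^2\le\eps^2\nL f^2 .
\]
\end{lemma}

\begin{proof}
(i) Put $\varphi^+=\varphi+D_{ij}\varphi$. Then $\delta_{ij}\varphi=\delta_{ij}\varphi^+$, and neither $\varphi^+$ nor $\E_{ij}Z_{ij}$ depends on $\delta_{ij}$. Hence $\E[(\cR Z)_{ij}\varphi]=\E[(\E_{ij}Z_{ij})\varphi^+]=\E[Z_{ij}\varphi^+]$.

(ii) It suffices to treat scalar $f$. Let $a$ range over the entries with $p_a<1$, and put $\chi_a=(\delta_a-p_a)/\sqrt{p_a(1-p_a)}$. The products $\chi_S=\prod_{a\in S}\chi_a$ are orthonormal, and $f=\sum_{|S|\le m}c_S\chi_S$ for some numbers $c_S$. We have
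\[
D_af=\frac{1-\delta_a}{\sqrt{p_a(1-p_a)}}\sum_{S\ni a}c_S\chi_{S\setminus\{a\}},
\qquad\text{so}\qquad p_a\nL{D_af}^2=\sum_{S\ni a}c_S^2 .
\]
Thus $\sum_ap_a\nL{D_af}^2=\sum_S|S|c_S^2\le m\nL f^2$. Now apply~\eqref{eq:rate}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:contract}}

By homogeneity, assume $\nw X\le1$. Put $Z=\PT X$ and $W=\cR Z-Z$. The formula for $\PT$ gives
\begin{align*}
e_i^\top Z&=(e_i^\top XV)V^\top+(e_i^\top UU^\top)X(I-VV^\top),\\
Z_{ij}&=(e_i^\top XV)(V^\top e_j)+(e_i^\top U)(U^\top Xe_j)-(e_i^\top UU^\top)X(VV^\top e_j).
\end{align*}
By~\eqref{eq:ideal} and symmetry, the rows, columns and entries of $Z$ satisfy
\begin{equation}\label{eq:Z}
\nm{e_i^\top Z}\le2\alpha_i,\qquad\nm{Ze_j}\le2\beta_j,\qquad\nm{Z_{ij}}\le3\alpha_i\beta_j .
\end{equation}

Let $f$ and $g$ be vectors of degree at most $m$ with $\nL f,\nL g\le1$. The scalars $F_{ij}=D_{ij}f_i$ and $G_{ij}=D_{ij}g_j$ also have degree at most $m$, and $D_{ij}(f_ig_j)=f_iG_{ij}+F_{ij}g_j+F_{ij}G_{ij}$. By Lemma~\ref{lem:add}(i),
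\begin{equation}\label{eq:three}
\E[f^\top Wg]=\underbrace{\sum_{i,j}\E[f_iZ_{ij}G_{ij}]}_{S_1}+\underbrace{\sum_{i,j}\E[F_{ij}Z_{ij}g_j]}_{S_2}+\underbrace{\sum_{i,j}\E[F_{ij}Z_{ij}G_{ij}]}_{S_3}.
\end{equation}

\emph{The whole matrix.} Apply Lemma~\ref{lem:add}(ii) to each coordinate of $f$ and of $g$, and sum:
\[
\sum_{i,j}\beta_j^2\nL{F_{ij}}^2\le\eps^2,\qquad\sum_{i,j}\alpha_i^2\nL{G_{ij}}^2\le\eps^2 .
\]
In $S_1$, row $i$ of $Z$ is tested against the scalar $f_i$ and the vector $(G_{ij})_j$. In $S_3$, the entry $Z_{ij}$ is tested against $F_{ij}$ and $G_{ij}$. So~\eqref{eq:Z} and Cauchy--Schwarz give
\begin{align*}
|S_1|&\le\sum_i2\alpha_i\nL{f_i}\Bigl(\sum_j\nL{G_{ij}}^2\Bigr)^{1/2}\le2\eps,\\
|S_3|&\le\sum_{i,j}3\alpha_i\beta_j\nL{F_{ij}}\nL{G_{ij}}\le3\eps^2 .
\end{align*}
Using columns in place of rows, $|S_2|\le2\eps$. Hence $\nm W\le4\eps+3\eps^2$.

\emph{One row.} Fix $i$. To bound $\nm{e_i^\top WV}$, take $f=\varphi e_i$ and $g=Vh$, where the scalar $\varphi$ and the vector $h$ have degree at most $m$ and $L^2$ norm at most one. Only row $i$ contributes to~\eqref{eq:three}. Here $F_{ij}=D_{ij}\varphi$ and $G_{ij}=e_j^\top V\,D_{ij}h$, so Lemma~\ref{lem:add}(ii) for $\varphi$ and $h$ gives
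\[
\sum_j\beta_j^2\nL{F_{ij}}^2\le\eps^2,\qquad\sum_j\nL{G_{ij}}^2\le\sum_j\beta_j^2\nL{D_{ij}h}^2\le\eps^2 .
\]
The row bound in~\eqref{eq:Z} yields $|S_1|\le2\alpha_i\eps$. The entry bound and Cauchy--Schwarz yield
\[
|S_2|+|S_3|\le3\alpha_i\sum_j\beta_j\nL{F_{ij}}\bigl(\nL{g_j}+\nL{G_{ij}}\bigr)\le3\alpha_i\eps(1+\eps).
\]
Hence $\nm{e_i^\top WV}\le(5\eps+3\eps^2)\alpha_i$. By transposition, $\nm{U^\top We_j}\le(5\eps+3\eps^2)\beta_j$.

Together these bounds give $\nw W\le5\eps+3\eps^2=\frac{163}{1024}<\frac16$. \qed

\subsubsection{Proof of Lemma~\ref{lem:tail}}

Let $s=\lfloor m/k\rfloor$, so that $m/2\le ks\le m$. Starting from $g_0=e_j$, multiply alternately by $X$ and $X^\top$ to obtain $g_1=Xg_0$, $g_2=X^\top g_1$, and so on up to $g_s$. All these vectors have degree at most $m$. Since $\nL{g_t}^2$ equals $\E[g_t^\top Xg_{t-1}]$ or $\E[g_t^\top X^\top g_{t-1}]$, the definition of the seminorm gives $\nL{g_t}\le\nm X\nL{g_{t-1}}$. Also $\|g_s\|_2^2=e_j^\top(X^\top X)^se_j$. Summing over $j$,
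\[
\E\|X\|^{2s}\le\E\operatorname{tr}\bigl[(X^\top X)^s\bigr]\le n_2\nm X^{2s}.
\]
If $\nm X=0$, then $X=0$ almost surely. Otherwise, Markov's inequality bounds the probability of $\|X\|>2^k\nm X$ by $n_22^{-2ks}\le n_22^{-m}$. \qed

\end{document}
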